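# A short convergence proof for Syski's stochastic subgradient method with filtering and on-line stepsize rules

Claude

*Autonomous unpublished manuscript*

A short proof is given of Syski's convergence theorem for a stochastic subgradient method with restarts, whose stepsizes and filter gains are tuned on-line. The objective is weakly convex near a compact working set, its infimum outside this set exceeds its starting value, and the regularization parameter of the rules is large enough. With probability 1 the restarts cease, the objective values converge and all accumulation points are stationary. The original assumption on stationary values is not needed. The unbiased subgradient estimates need only bounded conditional second moments, in place of exponential moments.

## 1. Introduction

We are concerned with the problem

$$\text{minimize } F(x) \text{ over } x\in R^n, \tag{1}$$

where $F$ is weakly convex in the region visited by the method, and only unbiased random estimates $\xi^k$ of its subgradients can be observed. Syski [11] proposed an algorithm for (1) that averages these estimates and returns to its starting point on leaving a given compact set. Its stepsizes $\tau_k$ and filter gains $\gamma_k$ are adjusted by multiplicative rules, which go back to Mirzoakhmedov and Uryasev [6] and to Ruszczyński and Syski [10]. The main result of [11], its Theorem 1, is convergence with probability 1. Our aim is to prove it more simply.

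The proof in [11] has two stages. Nine lemmas, based on an exponential supermartingale and on higher moments of the noise, reduce the algorithm to a perturbed subgradient method. The conclusion is then drawn from Nurminski's convergence argument [7], whose adaptation is left to the reader. That stage assumes that the stationary values of $F$ fill no interval, as does the later analysis of subgradient averaging by differential inclusions [9].

For prescribed stepsizes there is now another route. Davis and Drusvyatskiy [3, 4] showed that the Moreau envelope is a Lyapunov function of the stochastic subgradient method. Li and Milzarek [5] deduced that its gradient tends to zero with probability 1, with no assumption on stationary values. These results do not cover restarts, filtering, or a stepsize that depends on the current observation. We know of no proof of Syski's theorem other than the original one.

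The proof below rests on three observations.

1. Summing the increments of $\ln\tau_k+\alpha F(x^k)$ along a path gives $\tau_k\le C\exp(-c\sum_{i<k}\tau_i)$. Square summability of the stepsizes follows at once.
2. The gains actually used by the filter are square summable too. Hence the filter and the dependence of $\tau_k$ on $\xi^k$ perturb the iterates by an *absolutely summable* sequence.
3. Every restart lowers a suitable Moreau envelope by a fixed amount. One descent inequality therefore covers both ordinary steps and restarts, and it replaces Nurminski's argument.

Several ingredients are borrowed, although all are proved here. From [11] come the potential in the first observation and its one-step estimate (in exponential form), the bound on the directions, the idea of the proof that $\sum\tau_k=\infty$, and the passage from $\tau_k$ to $\tau_{k-1}$ in the noise term. The envelope estimate for an ordinary step is that of [3]. The final step is a variant of a familiar argument on sequences (cf. [1] and [2, Section 4.3]). Apart from elementary convex analysis, we quote only the convergence theorem and strong law for square integrable martingales.

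Section 2 recalls the algorithm and the assumptions. Section 3 treats the stepsizes and gains, and Section 4 proves the theorem.

The Euclidean inner product and norm are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and "w.p.1" means "with probability 1". The space $\ell^p$ consists of the sequences with $\sum|a_k|^p<\infty$. Thresholds for "large $k$" and constants in $O(\cdot)$ may depend on the path.

## 2. The algorithm and assumptions

Fix a set $X\subset R^n$, a point $x^0\in X$, a real number $\lambda$, positive numbers $t,\bar\tau,\bar\gamma,\bar\xi,\eta,\alpha,\beta,\delta,\varkappa,A$, and initial values $\tau_0>0$, $\gamma_0=\gamma_1\ge0$, $d^{-1}=0$. With $\Delta x^k=x^k-x^{k-1}$ and $t/0=\infty$, the method of [11] reads

$$d^k=(\xi^k+I_k\gamma_kd^{k-1})/(1+\gamma_k), \tag{2}$$

$$x^{k+1}=\begin{cases}x^k-\min\{\tau_k(1+\gamma_k),\,t/|d^k|\}\,d^k, & x^k\in X,\\ x^0, & x^k\notin X,\end{cases} \tag{3}$$

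$$\tau_k=\min\{\bar\tau,\ \tau_{k-1}\exp\min(\eta,\,-N_k\alpha u_k-J_k\delta\tau_{k-1})\},\qquad k\ge1, \tag{4}$$

$$\gamma_k=\min\{\bar\gamma,\ \gamma_{k-1}\exp(-N_k\beta v_k-I_{k-1}J_{k-1}\varkappa\gamma_{k-1})\},\qquad k\ge2, \tag{5}$$

where

$$u_k=\langle\xi^k+\lambda\Delta x^k,\Delta x^k\rangle,\qquad v_k=I_{k-1}\langle\xi^k+\lambda\Delta x^k,\Delta x^{k-1}\rangle .$$

The switches $N_k,J_k,I_k$ take values in $\{0,1\}$. We have $N_k=1$ exactly when $x^{k-1}\in X$. The other two are restricted only by

$$J_k=0\ \Rightarrow\ |\Delta x^k|^2\ge A^2\tau_{k-1}, \tag{6}$$

$$I_k=1\ \Rightarrow\ N_k=1\ \text{ and }\ |\xi^{k-1}|\le\bar\xi. \tag{7}$$

Let $\{\mathcal F_k\}$ be a filtration for which $x^k$, $\xi^{k-1}$ and $\tau_{k-1}$ are $\mathcal F_k$-measurable, and let $E_k$ be the corresponding conditional expectation. In [11], $\mathcal F_k$ is generated by $x^0,\dots,x^k,\xi^0,\dots,\xi^{k-1}$. The measurability of $\tau_{k-1}$ is used there as well, and it holds when the switches are chosen from the data already observed.

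Put $X_t=\{y:\operatorname{dist}(y,X)\le t\}$ and $X^*=\{x\in X:0\in\partial F(x)\}$. The hypotheses of [11] are the following.

- **(H1)** $X$ is compact.
- **(H2)** For some real $\nu$, the function $F-\nu|\cdot|^2$ is convex on an open convex set $\mathcal X_t\supset X_t$.
- **(H3)** $\lambda+\nu>0$.
- **(H4)** $\sigma:=\inf_{x\notin X}F(x)-F(x^0)>0$.
- **(H5)** $F(X^*)$ contains no interval of positive length.
- **(H6)** $\xi^k=g^k+r^k$ with $g^k\in\partial F(x^k)$ and $E_kr^k=0$.
- **(H7)** There are $\bar z,S>0$ such that $E_k\exp\langle z,r^k\rangle\le S$ for all $k$ and all $|z|\le\bar z$.

We shall use only (H1)–(H4) and

- **(N)** $E_k\xi^k\in\partial F(x^k)$ and $E_k|\xi^k|^2\le R$ w.p.1, for all $k$ and some constant $R$.

REMARK 1. By (3), all iterates lie in the compact convex set $K=\operatorname{conv}X_t\subset\mathcal X_t$. Denote its diameter by $D$. By (H2), a vector $g$ belongs to $\partial F(x)$, $x\in\mathcal X_t$, if and only if

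$$F(y)-F(x)\ge\langle g,y-x\rangle+\nu|y-x|^2\qquad\text{for all }y\in\mathcal X_t. \tag{8}$$

A convex function is Lipschitz and has bounded subgradients on compact subsets of the interior of its domain [8, Theorem 24.7]. So there is a number $L$ that is a Lipschitz constant of $F$ on $K$ and bounds its subgradients there.

REMARK 2. Under (H1) and (H2), conditions (H6) and (H7) imply (N). Indeed, applying $a^2\le e^a+e^{-a}$ to the coordinates of $\bar zr^k$ gives $E_k|r^k|^2\le2nS/\bar z^2$, while $|g^k|\le L$. Next, apply $E_k$ to (8) with $x=x^k$, $g=g^k$ and $y$ in a countable dense set. This gives $E_k\xi^k=E_kg^k\in\partial F(x^k)$.

From now on we assume (H1)–(H4) and (N), and we set

$$g^k=E_k\xi^k,\qquad r^k=\xi^k-g^k,\qquad \zeta_k=1+|\xi^k|,\qquad s_k=N_k|\Delta x^k|.$$

REMARK 3. We always have

$$I_k|d^{k-1}|\le\bar\xi. \tag{9}$$

This holds for $k=0$ and propagates by (7), because $d^k$ is a convex combination of $\xi^k$ and $I_kd^{k-1}$. Let

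$$q^k=\tau_k(1+\gamma_k)d^k=\tau_k(\xi^k+I_k\gamma_kd^{k-1}).$$

For $x^k\in X$, the step $\Delta x^{k+1}$ is $-q^k$, shortened if necessary to length $t$. Since $\tau_k\le e^\eta\tau_{k-1}$ and $\{\gamma_k\}$ is bounded, (9) yields

$$s_{k+1}\le|q^k|=O(\tau_{k-1}\zeta_k). \tag{10}$$

## 3. Properties of stepsizes

All the probability theory we need is in the first lemma. It is applied to finitely many sequences, and everything else is argued on a fixed path outside the resulting null sets.

LEMMA 1. *(a) Let $p\in\{1,2\}$ and let $a_k\ge0$ be $\mathcal F_k$-measurable. Then, w.p.1, $\{a_k\}\in\ell^p$ implies $\{a_k\zeta_k\}\in\ell^p$.*

*(b) Let $z^k$ be uniformly bounded $\mathcal F_k$-measurable vectors, and put $M_k=\sum_{i=1}^k\langle r^i,z^i\rangle$ and $V_k=\sum_{i=1}^k|z^i|^2$. Then, w.p.1, $M_k$ converges if $V_\infty<\infty$, and $M_k/V_k\to0$ if $V_\infty=\infty$.*

Proof: (a) Fix an integer $j\geq 1$, and let $\chi_k$ be the indicator of the event $\{\sum_{i\le k}a_i^p\le j\}\in\mathcal F_k$. Since $E_k\zeta_k^p\le2+2R$, we have $E\sum_k\chi_ka_k^p\zeta_k^p\le(2+2R)j$. On the event $\{\sum_ia_i^p\le j\}$ every $\chi_k$ equals 1, so $\sum_k a_k^p\zeta_k^p<\infty$ there w.p.1. Take the union over $j$.

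(b) The sequence $M_k$ is a square integrable martingale with predictable quadratic variation $\langle M\rangle_k\le RV_k$. W.p.1, such a martingale converges if $\langle M\rangle_\infty<\infty$, and satisfies $M_k/\langle M\rangle_k\to0$ otherwise [12, §§12.13–12.14]. Both assertions follow. ■

LEMMA 2. *$\{\tau_k\}\in\ell^2$ w.p.1.*

Proof: Put $z^k=N_k\Delta x^k$ and $2\varepsilon=\min\{\lambda+\nu,\ \sigma/D^2\}>0$. Then

$$F(x^k)-F(x^{k-1})\le N_ku_k-\langle r^k,z^k\rangle-2\varepsilon|\Delta x^k|^2. \tag{11}$$

For $N_k=1$ this follows from (8) with $x=x^k$, $y=x^{k-1}$, $g=g^k$. For $N_k=0$ we have $x^k=x^0$ and $x^{k-1}\notin X$, so the left side is at most $-\sigma$.

By (6), $J_k\delta\tau_{k-1}+\alpha\varepsilon|\Delta x^k|^2\ge c\tau_{k-1}$, where $c=\min\{\delta,\alpha\varepsilon A^2\}$. Hence (4) gives

$$\ln\tau_k-\ln\tau_{k-1}\le-\alpha N_ku_k+\alpha\varepsilon|\Delta x^k|^2-c\tau_{k-1}.$$

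Add (11) multiplied by $\alpha$, so that $u_k$ cancels, and sum. With $T_k=\tau_0+\dots+\tau_{k-1}$ and the notation of Lemma 1(b), we obtain

$$\ln\tau_k+\alpha F(x^k)\le\ln\tau_0+\alpha F(x^0)-cT_k-\alpha(M_k+\varepsilon V_k).$$

In both cases of Lemma 1(b), $M_k+\varepsilon V_k$ is bounded below. Also, $F$ is bounded on $K$ and $T_{k+1}-T_k=\tau_k$ is bounded. Thus $\tau_k\le Ce^{-cT_{k+1}}$ for all $k$, with a finite $C$ depending on the path. Therefore

$$\sum_k\tau_k^2\le C\sum_k(T_{k+1}-T_k)e^{-cT_{k+1}}\le C\int_0^\infty e^{-cy}\,dy<\infty.\qquad■$$

The remaining errors are controlled by the single sequence

$$b_k=(\tau_{k-1}+s_k+s_{k-1})\,\zeta_k,\qquad k\ge2.$$

From (10) and the inequalities $|\Delta x^k|\le D$ and $I_{k-1}\le N_{k-1}$ we see that

$$\tau_{k-1}\zeta_k,\quad s_{k+1},\quad |q^k|,\quad N_ku_k,\quad v_k\quad\text{are all }O(b_k). \tag{12}$$

LEMMA 3. *W.p.1, $\{b_k\}\in\ell^2$, $\ \tau_k-\tau_{k-1}=O(\tau_{k-1}b_k)$ and $\sum_k\tau_k=\infty$.*

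Proof: For $p\in\{1,2\}$,

$$\{\tau_k\}\in\ell^p\ \Rightarrow\ \{b_k\}\in\ell^p. \tag{13}$$

Indeed, Lemma 1(a) with $a_k=\tau_{k-1}$ and (10) give $\{s_k\}\in\ell^p$. Lemma 1(a) with $a_k=\tau_{k-1}+s_k+s_{k-1}$ then gives (13).

By Lemma 2 and (13), $\{b_k\}\in\ell^2$, and both $\tau_k$ and $b_k$ tend to zero. By (12), the exponent $-N_k\alpha u_k-J_k\delta\tau_{k-1}$ is $O(b_k)$. So the caps $\bar\tau$ and $\eta$ in (4) are inactive for large $k$, and

$$\ln\tau_k-\ln\tau_{k-1}=O(b_k).$$

This gives the second assertion. If $\sum\tau_k$ were finite, then $\sum b_k$ would be finite by (13). Then $\ln\tau_k$ would have a finite limit, contradicting $\tau_k\to0$. ■

LEMMA 4. *The sequence $\theta_k=I_k\gamma_k$ belongs to $\ell^2$ w.p.1.*

Proof: If $I_k=1$, then (7), (3) and (9) give $|\Delta x^k|\le\tau_{k-1}(1+\gamma_{k-1})\bar\xi$. For large $k$ this bound is less than $A\sqrt{\tau_{k-1}}$, so $I_kJ_k=I_k$ by (6).

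Moreover, $\{v_k\}\in\ell^2$ by (12) and Lemma 3, so $e^{\beta|v_k|}\le1+2\beta|v_k|$ for large $k$. By convexity, $e^{-\varkappa\theta}\le1-c'\theta$ on $[0,\bar\gamma]$, where $c'=(1-e^{-\varkappa\bar\gamma})/\bar\gamma>0$. Finally, $v_k=0$ unless $I_{k-1}=1$. For large $k$, rule (5) therefore yields

$$\begin{aligned}\gamma_k&\le\gamma_{k-1}(1+2\beta|v_k|)(1-c'\theta_{k-1})\\ &\le\gamma_{k-1}+2\beta\theta_{k-1}|v_k|-c'\theta_{k-1}^2\\ &\le\gamma_{k-1}-\frac{c'}2\theta_{k-1}^2+\frac{2\beta^2}{c'}v_k^2.\end{aligned}$$

Sum over $k$ and use $\gamma_k\ge0$. ■

## 4. Convergence

We first compare the method with plain subgradient steps of size $\tau_{k-1}$, a quantity known before $\xi^k$ is drawn.

LEMMA 5. *W.p.1, the vectors $w^k=\tau_{k-1}\xi^k-q^k$ satisfy $\sum_k|w^k|<\infty$, and*

$$\Delta x^{k+1}=-\tau_{k-1}(g^k+r^k)+w^k\qquad\text{for all large }k\text{ with }x^k\in X. \tag{14}$$

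Proof: By (12) and Lemma 3, $q^k\to0$. So the steps are eventually not shortened, which is (14). By (9) and Lemma 3,

$$|w^k|\le|\tau_k-\tau_{k-1}|\,|\xi^k|+\bar\xi\tau_k\theta_k=O(b_k^2+\tau_k\theta_k).$$

The right side is summable by Lemmas 2–4. ■

Fix $m>\max\{|\nu|,\ L^2/(2\sigma)\}$. For $x\in K$ define the Moreau envelope $\Phi$ and the gap $h$ by

$$\Phi(x)=\min_{y\in K}\{F(y)+m|y-x|^2\},\qquad h(x)=F(x)-\Phi(x).$$

By (H2), the minimized function is strictly convex in $y$. Its minimizer $P(x)$ is therefore unique and, since $K$ is compact, continuous in $x$.

LEMMA 6. *(a) The function $h$ is Lipschitz on $K$, and $0\le h\le\sigma/2$.*

*(b) If $x\in K$ and $g\in\partial F(x)$, then $\langle g,x-P(x)\rangle\ge h(x)$.*

*(c) If $x\in X$ and $h(x)=0$, then $x\in X^*$.*

Proof: (a) We have $h(x)=\max_{y\in K}\{F(x)-F(y)-m|x-y|^2\}$. Each function under the maximum is $(L+2mD)$-Lipschitz in $x$ and is at most $L|x-y|-m|x-y|^2\le L^2/(4m)\le\sigma/2$. The choice $y=x$ shows that $h\ge0$.

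(b) Use (8) with $y=P(x)$, together with $\nu\ge-m$.

(c) The point $x$ is interior to $K$ and minimizes the convex function $F+m|\cdot-x|^2$ over $K$. The subdifferential of this function at $x$ is $\partial F(x)$, which must therefore contain $0$. ■

We can now prove the theorem.

THEOREM 1. *Let $\{x^k\}$ be generated by (2)–(7), and let (H1)–(H4) and (N) hold. Then, w.p.1, $x^k\in X$ for all large $k$, the sequence $\{F(x^k)\}$ converges, and every accumulation point of $\{x^k\}$ lies in $X^*$. In particular, this holds under (H1)–(H7), which is Theorem 1 of [11].*

Proof: Write $h_k=h(x^k)$ and put

$$z^k=2mN_{k+1}\tau_{k-1}\big(x^k-P(x^k)\big),\qquad \rho_k=-\langle r^k,z^k\rangle+2mD|w^k|+ms_{k+1}^2 .$$

Since $N_{k+1}$ is the indicator of $\{x^k\in X\}$, the vectors $z^k$ are $\mathcal F_k$-measurable. They are uniformly bounded, and square summable by Lemma 2. Hence $\sum\rho_k$ converges, by Lemmas 1(b), 3 and 5 and by (12).

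Let $k$ be large. If $x^k\in X$, take $y=P(x^k)$ in the definition of $\Phi(x^{k+1})$, and then use (14) and Lemma 6(b):

$$\begin{aligned}\Phi(x^{k+1})&\le\Phi(x^k)+2m\langle x^k-P(x^k),\Delta x^{k+1}\rangle+m|\Delta x^{k+1}|^2\\ &\le\Phi(x^k)-2m\tau_{k-1}h_k+\rho_k.\end{aligned}$$

If $x^k\notin X$, then $\rho_k\ge0$, and (H4) and Lemma 6(a) give

$$\Phi(x^{k+1})=\Phi(x^0)\le F(x^0)\le F(x^k)-\sigma\le\Phi(x^k)-\sigma/2.$$

In both cases

$$\Phi(x^{k+1})\le\Phi(x^k)-\pi_k+\rho_k,\qquad \pi_k=\begin{cases}2m\tau_{k-1}h_k,&x^k\in X,\\ \sigma/2,&x^k\notin X.\end{cases} \tag{15}$$

The sequence $\Phi(x^k)-\sum_{1\le i<k}\rho_i$ is bounded. By (15), for large $k$ it decreases by at least $\pi_k\ge0$ at step $k$. Consequently $\Phi(x^k)$ converges and $\sum\pi_k<\infty$. It follows that $x^k\notin X$ only finitely often, and that

$$\sum_k\tau_{k-1}h_k<\infty. \tag{16}$$

Next we show that $h_k\to0$. For large $k$ we now have $|\Delta x^{k+1}|=s_{k+1}$, so $h_{k+1}-h_k=O(\tau_{k-1}\zeta_k)$ by Lemma 6(a) and (10). Thus

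$$|h_{k+1}^2-h_k^2|\le2h_k|h_{k+1}-h_k|+|h_{k+1}-h_k|^2=O(\tau_{k-1}h_k\zeta_k+b_k^2).$$

The right side is summable, by Lemma 3 and by Lemma 1(a) applied to (16). So $h_k$ converges. Its limit is zero, by (16) and $\sum\tau_k=\infty$.

Hence $F(x^k)=\Phi(x^k)+h_k$ converges. Any accumulation point $x^*$ of $\{x^k\}$ lies in the closed set $X$ and satisfies $h(x^*)=0$, so $x^*\in X^*$ by Lemma 6(c). The last assertion of the theorem follows from Remark 2. ■

## 5. Conclusions

The convergence theorem of [11] follows from three summations: of the increments of $\ln\tau_k+\alpha F(x^k)$, of $\gamma_k$, and of $\Phi(x^k)$. The first two make all deviations from plain stochastic subgradient steps summable, apart from the restarts, and the third absorbs the restarts. Hypothesis (H5) plays no role, and (H7) enters only through a bound on second moments. The asymptotic results in Section 5 of [11] are separate statements and are not treated here.
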